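# Exact Constraint Satisfaction by Deterministic Transformers is Decided by Rational Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers with randomized outputs are universal under any compact constraint set $K\subseteq\mathbb R^m$, and deterministic ones are universal when $K$ is convex. We determine when randomization can be dropped for a smooth, compact, connected algebraic $K$. Deterministic networks with all outputs in $K$ can interpolate, and approximate in probability, arbitrary $K$-valued maps if and only if $K$ is *rationally connected*. If it is, one fixed attention head after a ReLU encoder suffices. If it is not, no normalization-free transformer of any size succeeds. For a smooth hypersurface, the condition says that the degree is at most $m$. Uniform approximation on some open part of $K$ is possible if and only if $K$ is *unirational*. On orbits of compact connected groups and on rational manifolds, it is possible globally and at the optimal unconstrained ReLU rate, with a number of particles independent of the accuracy. We also prove a separation between attention and feedforward networks, and a lower bound on the number of normalizations that a constraint requires.

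## 1 Introduction

A model that predicts a direction, a rotation or a subspace must return a point of a non-convex set $K\subseteq\mathbb R^m$ given by polynomial equations. Kratsios, Zamanlooy, Liu and Dokmanić (2022) asked whether a universal model can meet such a requirement exactly. They proved that the classical transformer can when $K$ is convex. For other $K$ they changed the model, so that it returns a probability measure on $K$ from which one samples. This leaves the question open for the usual architecture:

*For which non-convex constraints is a deterministic transformer both universal and exactly feasible?*

Topology alone does not decide it. The spheres $K_p=\{y\in\mathbb R^m:\|y\|_p=1\}$, with $p$ even, are all diffeomorphic. We show that their Deep Maximum Theorem, strengthened by exact interpolation, holds on $K_p$ without randomness precisely when $p\le m$.

The paper makes three contributions.

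1. It characterizes the smooth algebraic constraints that admit a deterministic Deep Maximum Theorem.
2. It characterizes those that admit uniform approximation on an open subset. The negative halves of both characterizations hold at every depth and width.
3. It shows that for spheres, rotation groups, Stiefel and Grassmann manifolds, and all rational manifolds, exact feasibility costs only a constant factor in model size.

Earlier deterministic guarantees attach a special operation to the network. Min and Azizan (2024) and Schneider and Kuhn (2026) use projection layers for affine or convex sets. Kratsios and Papon (2022) use Riemannian exponential maps, Kratsios et al. (2022) use Fréchet means, and Mis et al. (2025) use an ODE solver. We attach nothing. To our knowledge, no characterization was known in this setting.

Several tools come from other fields. The formula for an attention head is that of a rational Bézier or toric patch (Krasauskas, 2002); Lai et al. (2024) give a different link between attention and splines. Our analysis of deep networks adapts the differential algebra of Ax (1971), Rosenlicht (1976) and Risch (1979); see Singer et al. (1985) for error functions. The use of rational curves follows Kollár (1999). The composition of sprays is due to Gromov (1989) and, over the reals, to Bochnak and Kucharz (2022). Related results on approximation by algebraic maps of unbounded degree are in Bilski and Kucharz (2020) and Wu (2026).

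### 1.1 Attention with Particles Outside the Constraint Set

We use the attention mechanism of Kratsios et al. (2022),
$$\operatorname{Attention}(w,Y)=\sum_{i=1}^N\operatorname{Softmax}(w)_i\,Y_i,$$
with logits $w\in\mathbb R^N$ and *particles* $Y_i\in\mathbb R^m$. If the logits are unrestricted, the outputs fill the relative interior of the particles' convex hull. This is why convexity appears to be needed.

Linear relations among the logits change the picture. With logits $(0,\,z+\log\sqrt2,\,2z)$ and particles $(1,0),(1,1),(0,1)$, the output is
$$\frac{(1+\sqrt2\,t,\ \sqrt2\,t+t^2)}{1+\sqrt2\,t+t^2},\qquad t=e^z .$$
It lies on the unit circle for every $z$, although the middle particle does not. In the same way, one head computes any rational map without poles on a box. Conversely, we show that a deep network is, piece by piece, a rational function of algebraically independent quantities. It can therefore satisfy a polynomial equation only when a rational map does.

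### 1.2 Qualitative Results: A Deterministic Deep Maximum Theorem

**Informal Theorem 1.1.** *Let $K$ be smooth and algebraic. If any two points of its complexification lie on a rational curve, then a transformer with one fixed head solves any parametric optimization problem over $K$: feasibly at all inputs, exactly at finitely many prescribed inputs, and approximately with high probability. Otherwise, there are two points of $K$ that no feasible network attains together.*

### 1.3 Quantitative Results: Approximation at the Unconstrained Rate

**Informal Theorem 1.2.** *Uniform approximation with exact feasibility requires a rational parametrization of part of $K$. If $K$ is rational or an orbit of a compact connected group, then every $C^k$ map $[0,1]^n\to K$ is approximated within $\epsilon$ by a feasible transformer with $O(\epsilon^{-n/(2k)})$ weights and $O(1)$ particles.*

For comparison, a probabilistic transformer with Wasserstein error $\epsilon$ has a particle within $\epsilon$ of each value of the target. It needs at least a constant times $\epsilon^{-\dim K}$ particles whenever those values fill an open subset of $K$.

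### 1.4 Notation and Background

**Transformers.** A *head* is a map $H(z)=\operatorname{Attention}(Az+b,Y)$. Heads are globally Lipschitz. A *classical transformer* is a composition $H\circ\hat g$ with a feedforward ReLU network $\hat g$. The positive parts of our theorems use only this model.

**General networks.** The negative results concern a larger class. A *network* $F:\mathbb R^n\to\mathbb R^m$ takes its coordinates from a finite list of functions, called *gates*. The list starts with $x_1,\dots,x_n$. Each further gate is a real constant or one of
$$u+v,\quad uv,\quad u/v,\quad e^u,\quad \operatorname{erf}(u),\quad \max(u,v),$$
where $u,v$ are earlier gates and denominators never vanish. This covers softmax attention with any number of layers, heads and tokens, residual connections and gating. It also covers the ReLU, ELU, sigmoid, tanh, Swish and GELU activations.

A network *with $\nu$ normalizations* may also use $\nu$ gates $\sqrt u$ with $u>0$. LayerNorm or RMSNorm uses one such gate per token. Unless stated otherwise, $\nu=0$. We call $F$ *feasible* if $F(\mathbb R^n)\subseteq K$.

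**Rationality.** A *rational map* is a tuple of quotients of polynomials, with real coefficients unless the context is complex. A smooth complex projective variety is *rationally connected* if any two of its points lie on the image of a morphism from $\mathbb P^1$. This is a birational property, and it holds for every such variety dominated by a projective space (Kollár, 1996, IV.3).

We call a $d$-dimensional submanifold $K$ *unirational* if some rational map sends an open subset of $\mathbb R^d$ into $K$ and has rank $d$ at a point. A real variety is *rational* if its function field is purely transcendental over $\mathbb R$.

**Other notation.** We write $\operatorname{sig}(z)=1/(1+e^{-z})$. The norm $\|f\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. A correspondence $C:\mathbb R^n\rightrightarrows K$ is *weakly measurable* if $\{x:C_x\cap U\ne\emptyset\}$ is Borel for every open $U$.

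## 2 Main Results

The proofs are in the appendices.

### 2.1 Qualitative Approximation: Deterministic Deep Maximum Theorem

**Assumption 2.1 (Smooth Algebraic Constraints).** $K$ is a compact connected component of $V(\mathbb R)$. Here $V\subseteq\mathbb C^m$ is an irreducible variety of dimension $d\ge1$, defined by real polynomials and smooth at each point of $K$.

Resolve the singularities of the projective closure of $V$ over $\mathbb R$, leaving the smooth locus unchanged. This gives a smooth projective variety $X$ with a morphism to $\mathbb P^m$. The set $K$ is open and compact in $X(\mathbb R)$, so it is a connected component. We call $K$ *rationally connected* if $X(\mathbb C)$ is.

**Theorem 2.2 (Deterministic Deep Maximum Theorem).** *Under Assumption 2.1, the following are equivalent.*

*(i) **Geometry:** $K$ is rationally connected.*

*(ii) **Two-Point Interpolation:** Any two points of $K$ are values of one feasible network.*

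*(iii) **Universality for Paths:** There is a head $H$ with the following property. For every continuous $f:[0,1]\to K$, finite $S\subset[0,1]$ and $\epsilon>0$, some feasible classical transformer $H\circ\hat g$ equals $f$ on $S$ and is within $\epsilon$ of $f$ on $[0,1]$.*

*(iv) **Universality for Optimization:** There is a head $H$ with the following property. Let $n\ge1$, let $L:\mathbb R^n\times K\to\mathbb R$ be continuous, and let $C:\mathbb R^n\rightrightarrows K$ be weakly measurable with non-empty closed values. Put $\mathcal O(x)=\operatorname{argmin}_{y\in C_x}L(x,y)$. For every Borel probability measure $\mu$ on $\mathbb R^n$, finite $S\subset\mathbb R^n$ and $\epsilon>0$, some classical transformer $\hat F=H\circ\hat g$ satisfies:*

- *(a) $\hat F(x)\in K$ for all $x\in\mathbb R^n$;*
- *(b) $\hat F(x)\in\mathcal O(x)$ for all $x\in S$;*
- *(c) $\operatorname{dist}(\hat F(x),\mathcal O(x))\le\epsilon$ on a compact set of $\mu$-measure at least $1-\epsilon$.*

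Taking $C_x=\{f(x)\}$ in (iv) gives interpolation and approximation of every Borel map $f:\mathbb R^n\to K$. The head depends only on $K$. It is the same for every loss, input dimension and accuracy.

### 2.2 Quantitative Approximation: Uniform Approximation and Its Rate

Uniform approximation asks more of $K$, because the model must cover open sets.

**Theorem 2.3 (Criterion for Uniform Approximation).** *Under Assumption 2.1, the following are equivalent.*

*(i) **Geometry:** $K$ is unirational.*

*(ii) **One Non-Degenerate Target:** Some continuous injective $f:[0,1]^d\to K$ is a uniform limit of feasible networks.*

*(iii) **Local Universality:** There are a non-empty relatively open $U\subseteq K$ and a head $H$ such that, for every $n$, every continuous $f:[0,1]^n\to U$ is a uniform limit of feasible classical transformers $H\circ\hat g$.*

*If (ii) is restricted to classical transformers, the equivalence holds for every compact connected real-analytic submanifold $K$ of dimension $d\ge1$. In that case the conditions force $K$ to lie in an algebraic variety of dimension $d$.*

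For global approximation we use a condition of Bochnak and Kucharz (2022).

**Assumption 2.4 (Malleable Constraints).** $K$ is a compact connected smooth submanifold, and there is a rational map $\mathsf s:K\times\mathbb R^r\to K$ whose denominator has no zero on $K\times\mathbb R^r$. For every $y\in K$ we have $\mathsf s(y,0)=y$, and $\partial_v\mathsf s(y,0)$ maps onto $T_yK$.

**Theorem 2.5 (Constrained Approximation at the Unconstrained Rate).** *Let $K$ satisfy Assumption 2.4, let $n,k\ge1$ be integers, and let $M>0$. There are a head $H$ and a constant $M'$ such that:*

*(i) **Exact Constraint Satisfaction:** All values of $H$ lie in $K$.*

*(ii) **Exact Factorization:** Every $f:[0,1]^n\to K$ with $\|f\|_{C^k}\le M$ equals $H\circ g$ for some Euclidean-valued $g$ with $\|g\|_{C^k}\le M'$.*

*(iii) **Rate:** For each such $f$ and $0<\epsilon<1$, some ReLU network $\hat g$ with $O(\epsilon^{-n/(2k)})$ weights satisfies $\sup_{[0,1]^n}\|H\circ\hat g-f\|\le\epsilon$. The implied constant depends only on $K,n,k,M$.*

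*Moreover, every continuous $f:[0,1]^n\to K$ is a uniform limit of feasible heads $\mathbb R^n\to K$, with no encoder.*

The exponent in (iii) is the optimal one for ReLU networks without constraints (Yarotsky and Zhevnerchuk, 2020). By (ii), any other unconstrained approximation rate for $C^k$ functions transfers as well. By (i), the model is feasible for all encoder weights, so it stays feasible while the encoder is trained.

### 2.3 Applications

#### 2.3.1 Spheres, Rotations and Other Orbits

**Corollary 2.6 (Attention Succeeds Where Feedforward Networks Fail).**

*(a) Theorem 2.5 applies to every orbit of a compact connected group $G\subset GL_m(\mathbb R)$. It also applies under Assumption 2.1 whenever $K=V(\mathbb R)$ and $V$ is rational.*

*(b) Consider a feedforward network with affine readout whose activation is ReLU, sigmoid or tanh. If its values lie in a Euclidean sphere, it is constant.*

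Both parts apply to spheres, to $SO(k)$, to connected Stiefel manifolds, and to Grassmannians represented by projection matrices.

#### 2.3.2 Hypersurfaces and Normalization

**Corollary 2.7 (Degree Threshold).** *Under Assumption 2.1, suppose that the projective closure of $V$ is a smooth hypersurface of degree $D$ in $\mathbb P^m$.*

*(a) The conditions of Theorem 2.2 hold if and only if $D\le m$.*

*(b) Let $D>m$. If a continuous injective map $[0,1]^{m-1}\to K$ is a uniform limit of feasible networks with $\nu$ normalizations, then $2^\nu\ge D-m+1$.*

*(c) Let $m\ge2$ and let $p\ge2m$ be a power of two. Uniform universal approximation on $K_p$ requires exactly $\log_2p$ square-root gates.*

#### 2.3.3 Curves and Surfaces

**Corollary 2.8 (Classification in Low Dimension).**

*(a) Under Assumption 2.1, let $d\le2$ and $K=V(\mathbb R)$. Feasible networks are uniformly dense in $C([0,1]^n,K)$ for all $n$ if and only if $V$ is rational. This is also equivalent to the conditions of Theorems 2.2 and 2.3.*

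*(b) A closed connected surface has a real-analytic embedding $K$ for which feasible classical transformers are uniformly dense in $C([0,1]^2,K)$ if and only if it is a sphere, a torus, or non-orientable.*

## 3 Discussion

The deterministic architecture of Kratsios et al. (2022) already handles the common compact manifolds of geometric deep learning. On a smooth hypersurface of high degree, no amount of depth or width replaces their randomization.

The results have limits. They concern exact real arithmetic, and the heads we construct can be very large in high dimension. The necessity in Theorem 2.2 uses exact interpolation. The negative results do not cover logarithms, hence not softplus, nor unboundedly many normalizations. Finally, for *global uniform* approximation in dimension $d\ge3$, we prove that unirationality is necessary and malleability is sufficient, but we do not close the gap between them. Its complex counterpart is an open question of Gromov; see Kusakabe and Miyazaki (2026).

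## A Proofs

We use the following known results.

**(F1)** (Ax, 1971; Rosenlicht, 1976, Proposition 4.) Let $\mathbb L\supseteq\mathbb R$ be a field, and let $c_1,\dots,c_t\in\mathbb R$ be linearly independent over $\mathbb Q$. Suppose that $\sum_lc_l\,\mathrm dw_l/w_l=\mathrm dv$ in the Kähler differentials $\Omega_{\mathbb L/\mathbb R}$, with $w_l\in\mathbb L^*$ and $v\in\mathbb L$. Then each $w_l$ is algebraic over $\mathbb R$.

**(F2)** (Kollár, 1999, Theorem 1.4; Kollár, 1996, II.3.5.) Let $X$ be smooth and projective over $\mathbb R$, with $X(\mathbb C)$ rationally connected. Every $p\in X(\mathbb R)$ equals $\gamma(0)$ for a real morphism $\gamma:\mathbb P^1\to X$ that is *very free*, meaning that $\gamma^*T_X$ is ample. Being very free is an open condition on $\operatorname{Hom}(\mathbb P^1,X)$. At a very free $\gamma$, evaluation at two distinct points is a smooth morphism to $X\times X$. For two real points it is therefore an open map on real points near $\gamma$.

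**(F3)** (Campana and Kollár–Miyaoka–Mori; see Kollár, 1996, IV.5.) A smooth complex projective variety $X$ has a dense open subset with a proper surjective morphism $\pi$ onto a variety $Z$, with rationally connected fibres. For $z$ outside a countable union of proper subvarieties of $Z$, every rational curve in $X$ that meets $\pi^{-1}(z)$ lies in it.

**(F4)** (Comessatti; see Mangolte, 2020, Chapter 4.) Let $X$ be a smooth projective real surface with $X(\mathbb C)$ rationally connected. Every orientable component of $X(\mathbb R)$ is a sphere or a torus. If $X(\mathbb R)$ is non-empty and connected, then $X$ is rational over $\mathbb R$.

**(F5)** (Banecki, 2024, Theorem 1.8 and Observation 1.6.) A compact connected nonsingular rational real algebraic set satisfies Assumption 2.4. The source defines $\mathsf s$ as a regular map on an algebraic vector bundle. Such a bundle is a quotient of a trivial one, and a regular map has a nowhere vanishing global denominator (Bochnak et al., 1998, §§3.2, 12.1).

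**(F6)** A smooth complex hypersurface of degree $D\le m$ in $\mathbb P^m$ is Fano, hence rationally connected (Kollár, 1996, V.2). If $D>m$, every curve through a general point has gonality at least $D-m+1$; precisely, the covering gonality is at least $D-m+1$ (Bastianelli et al., 2017, Corollary 1.11). The *gonality* of a curve is the least degree of a non-constant map from its normalization to $\mathbb P^1$. It does not increase on passing to a non-constant image.

**(F7)** (Yarotsky and Zhevnerchuk, 2020, §3.) Every function in the unit ball of $C^k([0,1]^n)$ is uniformly within $\epsilon$ of a ReLU network with $O(\epsilon^{-n/(2k)})$ weights.

Under Assumption 2.1, $V$ is locally the complexification of $K$. Hence every non-empty open subset of $K$ is Zariski dense in $V$, and every proper subvariety meets $K$ in a null set.

### A.1 Lemmata

For a box $B=\prod_j[a_j,b_j]$ put $\sigma_B(z)_j=a_j+(b_j-a_j)\operatorname{sig}(z_j)$. This is a coordinatewise increasing diffeomorphism onto the interior of $B$.

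**Lemma A.1 (Rational Maps are Heads).** *If $R=P/Q$ is a rational map and $Q$ has no zero on $B$, then $R\circ\sigma_B$ is a head.*

A network is *max-free on* an open set if each of its max gates agrees there with one of its two inputs. Its gates are then analytic on that set.

**Lemma A.2 (Analytic Pieces).** *Let $F$ be a network, possibly with normalizations. Then $F$ is locally Lipschitz and is max-free near almost every point. If $n=1$, then $[0,1]$ splits into finitely many closed intervals on whose interiors $F$ is max-free.*

**Lemma A.3 (Networks are Rational in Independent Variables).** *Let $F$ have $\nu$ normalizations and be max-free on a connected open set $O$. There are analytic functions $\theta=(\theta_1,\dots,\theta_\ell)$ on $O$, algebraically independent over $\mathbb R$, such that:*

*(a) all gates lie in an extension of $\mathbb R(\theta)$ of degree at most $2^\nu$;*

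*(b) every exponential gate is a positive constant times a Laurent monomial in $\theta$.*

*If $\nu=0$, then $F=\Phi\circ\theta$ on a dense open subset of $O$, for a rational map $\Phi$. Every polynomial vanishing on $F(O)$ vanishes on the image of $\Phi$.*

**Lemma A.4 (One Head for All Short Paths).** *Let $K$ satisfy Assumption 2.1 and be rationally connected. There are a head $H$ and non-empty affine subspaces $Z_p\subseteq H^{-1}(p)$, for $p\in K$, with the following property. For each $p\in K$ and $\epsilon>0$ there is a neighbourhood $U$ of $p$ in $K$ such that, for $p_1,p_2\in U$, any point of $Z_{p_1}$ is joined to any point of $Z_{p_2}$ by a polygonal path that $H$ maps into $\{y\in K:\|y-p\|<\epsilon\}$.*

**Lemma A.5 (Full Rank).** *Let $K$ be a $d$-dimensional smooth submanifold and $f:[0,1]^d\to K$ be continuous and injective. Every feasible network close enough to $f$, possibly with normalizations, is max-free and of rank $d$ on some open ball.*

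**Lemma A.6 (Heads Force Algebraicity).** *Let $K$ be a compact real-analytic submanifold, and suppose that a head $H$ maps a non-empty open set into $K$. Then $H(x)=\Phi(e^{\langle b_1,x\rangle},\dots,e^{\langle b_r,x\rangle})$ for some vectors $b_j$ and a rational map $\Phi$ that sends all of $(0,\infty)^r$ into $K$.*

### A.2 Proofs of Lemmata

**Proof of Lemma A.1.** This is the positivity argument of Bernstein and Pólya. We may assume that $B=[0,1]^r$ and $Q>0$ on $B$. For large $q$, expand $P$ and $Q$ in the basis
$$\binom q\alpha\prod_ju_j^{\alpha_j}(1-u_j)^{q-\alpha_j},\qquad\alpha\in\{0,\dots,q\}^r,\quad\binom q\alpha=\prod_j\binom q{\alpha_j},$$
with coefficients $P_\alpha\in\mathbb R^m$ and $Q_\alpha\in\mathbb R$. The monomial $u^\beta$ has coefficients
$$\prod_j\binom{\alpha_j}{\beta_j}\Big/\binom q{\beta_j}=(\alpha/q)^\beta+O(1/q),$$
uniformly in $\alpha$. Hence $Q_\alpha=Q(\alpha/q)+O(1/q)$, which is positive for all $\alpha$ once $q$ is large.

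At $u=\sigma_B(z)$, the basis element equals $\binom q\alpha e^{\langle\alpha,z\rangle}/\prod_j(1+e^{z_j})^q$. The common denominator cancels in $P/Q$. So $R\circ\sigma_B$ is the head with logits $\langle\alpha,z\rangle+\log\big(\binom q\alpha Q_\alpha\big)$ and particles $P_\alpha/Q_\alpha$. ∎

**Proof of Lemma A.2.** Each gate operation preserves local Lipschitz continuity. For the other claims, induct along the list of gates.

Suppose that the earlier gates are max-free on each component of an open set of full measure, and that the next gate is $\max(u,v)$. On each component, the analytic function $u-v$ either vanishes identically or has a relatively closed null zero set. In the second case, remove that zero set.

For $n=1$, use a stronger hypothesis: on each closed interval of a finite subdivision, each gate agrees with a function analytic near that interval. The gates other than max preserve this, since denominators and radicands do not vanish. For $\max(u,v)$, the function $u-v$ vanishes identically or has finitely many zeros on each interval. Subdivide at these zeros. ∎

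**Proof of Lemma A.3.** Delete the max gates, and work in the fraction field of the analytic functions on $O$. An element of this field is a real constant if all its partial derivatives vanish, or if it is algebraic over $\mathbb R$.

Before each gate $\operatorname{erf}(g)$, insert gates computing $e^{-g^2}$. Each initial segment of the list then generates a field closed under $\partial_1,\dots,\partial_n$. Call an exp or erf gate *new* if it is transcendental over the field generated by the earlier gates, and *old* otherwise. In each initial segment, the $x_i$ and the new gates form a transcendence basis. Write the new gates as $t_j=e^{u_j}$ and $\phi_k=\operatorname{erf}(g_k)$.

*Step 1: an old erf gate lies in the field generated by the earlier gates.* Let $\phi$ be such a gate, with minimal equation $\phi^h+c\,\phi^{h-1}+\dots=0$ over that field. Each $\partial_i\phi$ lies in the field. Differentiating gives an equation of lower degree, whose coefficient of $\phi^{h-1}$ is $\partial_i(h\phi+c)$. This coefficient vanishes by minimality, so $h\phi+c$ is constant.

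*Step 2: for every exponential gate $w=e^u$, we have $u\in\mathbb R+\sum_j\mathbb Q\,u_j$.* Induct along the list. The claim is trivial for new gates, so let $w$ be old. Let $\mathbb L$ be generated by the gates up to and including $w$. In this step, $j$ and $k$ range over the new gates in that segment.

Let $\iota_i$ denote contraction of Kähler forms with $\partial_i$, and put
$$\mathcal N=\{\eta\in\Omega_{\mathbb L/\mathbb R}:\iota_1\eta=\dots=\iota_n\eta=0\}.$$
The dimension of $\mathcal N$ over $\mathbb L$ is the number of new gates. With $E_k=e^{-g_k^2}$ and $\kappa=2/\sqrt\pi$, define
$$\alpha_j=\frac{\mathrm dt_j}{t_j}-\mathrm du_j,\qquad\xi_k=\frac{\mathrm dE_k}{E_k}+\mathrm d(g_k^2),\qquad\beta_k=\mathrm d\phi_k-\kappa E_k\,\mathrm dg_k-\phi_k\xi_k .$$
These forms lie in $\mathcal N$. Each $\alpha_j$ or $\beta_k$ involves the differential of its own new gate, and otherwise only differentials from the earlier field. So the $\alpha_j$ and $\beta_k$ are independent, and form a basis of $\mathcal N$.

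By induction, $-g_k^2=c+\sum_jq_ju_j$ with $q_j\in\mathbb Q$. The $q_j$ are not all zero, because $\phi_k$ is not constant. A power of $E_k$ is then a constant times the corresponding monomial in the $t_j$, so $\xi_k=\sum_jq_j\alpha_j\ne0$. Since $\mathrm dE_k\wedge\mathrm dg_k=E_k\,\xi_k\wedge\mathrm dg_k$, we obtain
$$\mathrm d\alpha_j=0,\qquad\mathrm d\beta_k=\xi_k\wedge\beta_k,\qquad\iota_i\,\mathrm d\beta_k=0 .$$

The form $\eta=\mathrm dw/w-\mathrm du$ is closed and lies in $\mathcal N$. Write $\eta=\sum a_j\alpha_j+\sum b_k\beta_k$. Then
$$0=\iota_i\,\mathrm d\eta=\sum_j(\partial_ia_j)\alpha_j+\sum_k(\partial_ib_k)\beta_k,$$
so all $a_j$ and $b_k$ are real constants. Next, $0=\mathrm d\eta=\sum_kb_k\,\xi_k\wedge\beta_k$. Each $\xi_k$ is a non-zero combination of the $\alpha_j$, so every $b_k$ is zero. Therefore
$$\frac{\mathrm dw}w-\sum_ja_j\frac{\mathrm dt_j}{t_j}=\mathrm d\Big(u-\sum_ja_ju_j\Big).$$

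Choose a $\mathbb Q$-basis $c_1=1,c_2,\dots$ of the span of $1$ and the $a_j$. Choose integers $h\ge1$ and $m_{jl}$ with $ha_j=\sum_lm_{jl}c_l$. After multiplication by $h$, the left side is $\sum_lc_l\,\mathrm dw_l/w_l$, where
$$w_1=w^h\prod_jt_j^{-m_{j1}},\qquad w_l=\prod_jt_j^{-m_{jl}}\quad(l\ge2).$$
By (F1), $w_1$ is constant. Taking logarithms proves Step 2.

*Step 3: conclusion.* Let $h$ be a common denominator of all rational coefficients from Step 2. Let $\theta$ consist of the $x_i$, the $e^{u_j/h}$ and the $\phi_k$. These are algebraically independent, and (b) holds.

By Step 1, (b) and induction along the list, every gate lies in the field generated over $\mathbb R(\theta)$ by the square-root gates up to that point. Each square root at most doubles the degree. This proves (a).

If $\nu=0$, then $F=\Phi(\theta)$ with $\Phi$ rational. If a polynomial $G$ vanishes on $F(O)$, then $(G\circ\Phi)(\theta)=0$. Algebraic independence gives $G\circ\Phi=0$. ∎

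**Proof of Lemma A.4.** *Step 1: bounded degree.* Measure the degree of a curve in $X$ through the morphism $X\to\mathbb P^m$. It is locally constant on $\operatorname{Hom}(\mathbb P^1,X)$. By (F2), the points $\gamma(0)\in K$, with $\gamma$ real, very free and of degree at most $q$, form an open set. These sets cover $K$ as $q$ grows. By compactness, one $q$ serves all of $K$.

If $\gamma$ is real and $\gamma(0)\in K$, then $\gamma(\mathbb P^1(\mathbb R))\subseteq K$, because $K$ is a component of $X(\mathbb R)$. For degree at most $q$, we can thus write $\gamma=P/Q$ on $\mathbb R$ with $\deg P,\deg Q\le q$, $Q(0)=1$, and $Q$ without real zeros. The coefficients depend continuously on $\gamma$.

*Step 2: the head.* Consider the rational map
$$R(y,y',G,T,u)=(1-u)y+uy'+u(1-u)\frac{G(u)}{1+T(u)}.$$
Its variables are $y,y'\in\mathbb R^m$, the scalar $u$, and the coefficients of polynomials $G$ (vector-valued) and $T$ (scalar) of degree at most $q$. Let $B$ be the box in which:

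- $y$ and $y'$ range over a cube containing $K$ in its interior;
- each coefficient ranges over $[-c,c]$, where $c=2^{-q-2}$;
- $u$ ranges over $[-1,2]$.

On $B$ we have $|T(u)|<1/2$. So $H=R\circ\sigma_B$ is a head by Lemma A.1.

Let $Z_p$ be the set of $z$ for which $\sigma_B(z)$ has $y=p$ and $u=0$. It is an affine subspace, since $\sigma_B$ acts coordinatewise, and $H=p$ on it.

*Step 3: short arcs.* Given $p$, take a real very free $\gamma=P/Q$ of degree at most $q$ with $\gamma(0)=p$. For $\tau>0$ put $y=\gamma(0)$, $y'=\gamma(\tau)$ and $T(u)=Q(\tau u)-1$. Define $G$ by
$$u(1-u)G(u)=P(\tau u)-\big((1-u)y+uy'\big)Q(\tau u).$$
This is possible because the right side vanishes at $u=0$ and $u=1$. Then $R(y,y',G,T,u)=\gamma(\tau u)$.

As $\tau\to0$, the coefficients of $G$ and $T$ tend to zero. Fix $\tau$ so that they lie in $(-c,c)$ and $\gamma([0,\tau])$ lies in the open $\epsilon$-ball about $p$. Both conditions persist for curves near $\gamma$.

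By (F2), there is a neighbourhood $U$ of $p$ such that each $p_i\in U$ has such a nearby real curve $\gamma_i$ with $\gamma_i(0)=p_i$ and $\gamma_i(\tau)=y'$. Let $G_i,T_i$ be its polynomials.

*Step 4: the path.* Start at the given point of $Z_{p_1}$ and follow five straight segments in $z$.

1. Keep $y=p_1$ and $u=0$, and move the other variables to $(y',G_1,T_1)$. The output stays $p_1$.
2. Move $u$ from $0$ to $1$. The output follows $\gamma_1$.
3. Keep $y'$ and $u=1$, and move $(y,G,T)$ to $(p_2,G_2,T_2)$. The output stays $y'$.
4. Move $u$ back to $0$. The output follows $\gamma_2$ backwards.
5. Move within $Z_{p_2}$ to the given endpoint. The output stays $p_2$. ∎

**Proof of Lemma A.5.** By invariance of domain, $f$ is a homeomorphism from $(0,1)^d$ onto an open subset of $K$. Fix a closed ball $B\subset(0,1)^d$. If a feasible $F$ is close enough to $f$, then $f^{-1}\circ F$ is defined on $B$ and moves each point by less than half the radius. By Brouwer's theorem, its image contains the concentric ball of half the radius.

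So $F(B)$ has positive $d$-dimensional measure. Since $F$ is Lipschitz on $B$, the area formula shows that its derivative has rank $d$ on a set of positive measure. By Lemma A.2, $F$ is max-free near some point of that set. The rank remains $d$ near this point. ∎

**Proof of Lemma A.6.** We use a continuation principle: an analytic map on a connected open set that sends some non-empty open subset into $K$ sends everything into $K$. Indeed, the points having a neighbourhood mapped into $K$ form an open set. This set is also closed, because $K$ is closed and is locally the zero set of analytic functions. In particular, all values of $H$ lie in $K$.

We may assume that $H$ is not constant. After merging terms with equal slopes,
$$H(x)=\frac{\sum_{i=0}^Nc_ie^{\langle a_i,x\rangle}Y_i}{\sum_{i=0}^Nc_ie^{\langle a_i,x\rangle}},\qquad c_i>0,\quad a_i\text{ distinct}.$$
The $\mathbb Q$-span $E$ of the $a_i$ is countable. So there is a vector $v$ for which $\lambda(a)=\langle a,v\rangle$ is injective on $E$. Relabel so that $\lambda(a_0)$ is smallest, and subtract $a_0$ from all slopes. Now $a_0=0$ and $\lambda(a_i)>0$ for $i\ge1$.

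In the real vector space $\operatorname{Hom}_{\mathbb Q}(E,\mathbb R)$, the functionals positive on $a_1,\dots,a_N$ form an open cone containing $\lambda$. Choose a basis $\lambda_1,\dots,\lambda_r$ in this cone such that $\lambda$ is a strictly positive combination of it. After a small perturbation, the $\lambda_j$ are $\mathbb Q$-valued. The dual basis $b_1,\dots,b_r$ of $E$ has $\lambda(b_j)>0$, and each $a_i$ has non-negative rational coordinates in it. Rescale the $b_j$ to make these coordinates integers.

This expresses $H$ in the required form, with $\Phi$ rational. The denominator of $\Phi$ has non-negative coefficients and constant term $c_0>0$. So $\Phi$ is analytic near $[0,\infty)^r$, and
$$\Phi(0)=\lim_{s\to\infty}H(-sv)\in K.$$

Let $G=0$ be analytic equations for $K$ near $\Phi(0)$. Expand $G(\Phi(t))=\sum_\beta G_\beta t^\beta$ near $t=0$. For all large $s$,
$$0=G(H(-sv))=\sum_\beta G_\beta\exp\Big(-s\sum_j\beta_j\lambda(b_j)\Big),$$
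and the series converges absolutely. The numbers $\lambda(b_j)$ are positive and independent over $\mathbb Q$. Hence the decay rates are distinct, and only finitely many lie below any bound.

If some $G_\beta$ were non-zero, the non-zero term with the slowest decay would dominate as $s\to\infty$. So all $G_\beta$ vanish, and $\Phi$ maps a neighbourhood of $0$ into $K$. The continuation principle finishes the proof. ∎

### A.3 Proof of Theorem 2.2

**(i) ⇒ (iii).** Take $H$ from Lemma A.4. Apply the lemma with $\epsilon/2$ at every $p\in K$, shrinking each $U$ into the $\epsilon/2$-ball about $p$. Choose $0=x_0<\dots<x_J=1$, including the points of $S$, so that each $f([x_{j-1},x_j])$ lies in one such $U$.

Pick $z_j\in Z_{f(x_j)}$. On $[x_{j-1},x_j]$, let $\hat g$ run piecewise affinely along the polygonal path from $z_{j-1}$ to $z_j$. Extend $\hat g$ by constants outside $[0,1]$. It is continuous with finitely many affine pieces, so it is a ReLU network. The map $H\circ\hat g$ is feasible, equals $f$ at every $x_j$, and is within $\epsilon$ of $f$ on $[0,1]$.

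**(iii) ⇒ (iv).** The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) gives a Borel map $f$ with $f(x)\in\mathcal O(x)$ for all $x$. Let $p_1,\dots,p_J$ be an $\epsilon$-net of $K$ containing $f(S)$. Apply (iii) to a path through these points. This gives a feasible $\Gamma=H\circ\hat g_0:\mathbb R\to K$ and distinct $s_j$ with $\Gamma(s_j)=p_j$.

Partition $\mathbb R^n$ into Borel sets $A_j$ according to the net point nearest to $f(x)$, breaking ties by index. By inner regularity, there are compact sets $B_j$ with $S\cap A_j\subseteq B_j\subseteq A_j$ and $\mu(\bigcup_jB_j)\ge1-\epsilon$.

Some ReLU network $h$ equals $s_j$ on each $B_j$. To build it, use Tietze's theorem and the classical universal approximation theorem to get a ReLU network within $1/4$ of $j$ on $B_j$. Follow it by a piecewise affine function equal to $s_j$ on $[j-1/4,j+1/4]$.

Then $\hat F=H\circ\hat g_0\circ h$ is feasible and equals $p_j$ on $B_j$. This gives (a), (b) and (c).

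**(iv) ⇒ (ii).** Given $p,p'\in K$, take $n=1$, $L=0$ and $S=\{0,1\}$. Let $C_x=\{p\}$ for $x\le0$ and $C_x=\{p'\}$ for $x>0$.

**(ii) ⇒ (i).** We first show that any two values of a feasible network $F$ are joined by a chain of rational curves in $X(\mathbb C)$. Restricting to a line, we may assume that $n=1$ and that the values are $F(0)$ and $F(1)$.

Let $I$ be one of the intervals of Lemma A.2. On its interior, Lemma A.3 gives $F=\Phi\circ\theta$, where $\Phi$ is a rational map into $V$. Its image meets $K$, hence the smooth locus of $V$. So $\Phi$ defines a rational map $\mathbb P^\ell\dashrightarrow X$.

Resolve this map to a morphism $W\to X$, with $W$ smooth, projective and rational. The image of $W$ is closed and contains $F(x)$ for a dense set of $x\in I$, so it contains $F(I)$. Any two points of $W$ lie on a rational curve. Hence the values of $F$ at the endpoints of $I$ are equal or lie on a rational curve in $X$. Passing through the finitely many intervals gives the chain.

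We finish as in Kollár (1999, §4.4). A countable union of proper subvarieties meets $K$ in a null set. So by (F3), some $p\in K$ lies in a fibre of $\pi$ that contains every rational curve meeting it. By (ii) and the chains just constructed, this fibre contains $K$. The fibre is closed in $X$ and $K$ is Zariski dense, so the fibre is $X$. Thus $X(\mathbb C)$ is rationally connected. ∎

### A.4 Proof of Theorem 2.3

**(i) ⇒ (iii).** Let $R$ be a rational map into $K$ of rank $d$ at some point of $\mathbb R^d$. Choose a small box $B$ about that point on which $R$ is an embedding without poles. By Lemma A.1, $H=R\circ\sigma_B$ is a head. It is a diffeomorphism from $\mathbb R^d$ onto an open set $U\subseteq K$.

Given a continuous $f:[0,1]^n\to U$, approximate $H^{-1}\circ f$ uniformly by ReLU networks $\hat g$. The maps $H\circ\hat g$ are feasible, and they converge to $f$ because $H$ is Lipschitz.

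**(iii) ⇒ (ii).** The set $U$ contains an embedded $d$-cube.

Neither implication used Assumption 2.1, and both use only classical transformers.

**(ii) ⇒ (i).** By Lemma A.5, some feasible $F$ is max-free and of rank $d$ on a ball. By Lemma A.3, $F=\Phi\circ\theta$ near some point $x_0$ of this ball, where $\Phi$ is a rational map into $V$ with no pole at $\theta(x_0)$.

Since $K$ is a connected component of $V(\mathbb R)$, the map $\Phi$ sends a small real ball about $\theta(x_0)$ into $K$. By the chain rule it has rank $d$ at $\theta(x_0)$. Restricting $\Phi$ to a suitable affine $d$-plane proves (i).

**The analytic case.** Let $K$ be compact, connected and real-analytic, and suppose that (ii) holds for classical transformers. By Lemma A.5, one of them has rank $d$ on a ball where its ReLU encoder is affine. On that ball it agrees with a head.

Lemma A.6 gives a rational map $\Phi:(0,\infty)^r\to K$ whose maximal rank is $d$. This proves (i). The Zariski closure $V$ of its image is irreducible of dimension $d$. It contains an open subset of $K$, and therefore all of $K$ by analytic continuation. ∎

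### A.5 Proof of Theorem 2.5

*Step 1: inverting $\mathsf s$ near the diagonal.* The spaces $(\ker\partial_v\mathsf s(y,0))^\perp$ form a smooth vector bundle over $K$. On this bundle, $(y,v)\mapsto(y,\mathsf s(y,v))$ is a local diffeomorphism along the zero section. It maps that section bijectively onto the diagonal of $K\times K$. It is therefore a diffeomorphism between neighbourhoods of these two compact sets.

Hence there are $\eta>0$ and a smooth map $\lambda$ with
$$\mathsf s(y,\lambda(y,y'))=y',\qquad\|\lambda(y,y')\|\le1\qquad\text{for }y,y'\in K,\ \|y-y'\|\le\eta.$$
We may extend $\lambda$ from these pairs to a smooth compactly supported map on $\mathbb R^{2m}$.

*Step 2: reaching $f$ in finitely many steps.* Fix $y_0\in K$. Since $K$ is compact and connected, there is a $J_0$ such that every point of $K$ is reached from $y_0$ by $J_0$ steps in $K$ of length at most $\eta$.

Given a continuous $f:[0,1]^n\to K$, let $f_0=y_0,\dots,f_{J_0}=f(0)$ be such a chain of constant maps. Continue it by
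$$f_{J_0+j}(x)=f(jx/J_1),\qquad1\le j\le J_1.$$
For large $J_1$, consecutive maps differ by at most $\eta$. One $J_1$ works for all $f$ with $\|f\|_{C^k}\le M$, since these maps share a Lipschitz bound.

Put $J=J_0+J_1$ and define
$$R(v_1,\dots,v_J)=\mathsf s(\cdots\mathsf s(\mathsf s(y_0,v_1),v_2)\cdots,v_J).$$
This is a rational map $\mathbb R^{rJ}\to K$ whose denominator has no real zero. With $v_j(x)=\lambda(f_{j-1}(x),f_j(x))$ and $v=(v_1,\dots,v_J)$, induction on $j$ gives $f=R\circ v$.

*Step 3: the head.* Let $B=[-2,2]^{rJ}$ and $H=R\circ\sigma_B$. This is a head by Lemma A.1, and it satisfies (i).

Put $g=\sigma_B^{-1}\circ v$, so that $f=H\circ g$. The $C^k$ norms of the $f_j$ are bounded in terms of $M$ and $K$. The map $v$ takes values in $[-1,1]^{rJ}$, where the derivatives of $\sigma_B^{-1}$ up to order $k$ are bounded. The chain rule gives (ii).

Finally, $\|H\circ\hat g-f\|\le\operatorname{Lip}(H)\|\hat g-g\|$. Applying (F7) to each coordinate of $g$ gives (iii).

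*Step 4: no encoder.* For continuous $f$, write $f=R\circ v$ as in Step 2. By the Stone–Weierstrass theorem, $v$ is a uniform limit on $[0,1]^n$ of maps $P\circ\sigma_{[0,1]^n}$ with $P$ polynomial. Each $R\circ P$ is a rational map into $K$ without real poles. By Lemma A.1, $R\circ P\circ\sigma_{[0,1]^n}$ is a feasible head. These heads converge uniformly to $f$. ∎

## B Proofs of Corollaries

### B.1 Proof of Corollary 2.6

(a) The rational case is (F5). For orbits we give a direct construction; compare Bochnak and Kucharz (2022).

The Lie algebra of $G$ is the union of the Lie algebras of its maximal tori. It therefore has a basis $\xi_1,\dots,\xi_r$ with $\exp(2\pi\xi_j)=I$. The entries of $\exp(t\xi_j)$ are trigonometric polynomials in $t$. At $t=2\arctan v_j$, they are rational functions of $v_j$ whose denominators are powers of $1+v_j^2$. Put
$$\mathsf s(y,v)=\exp(2\arctan(v_1)\xi_1)\cdots\exp(2\arctan(v_r)\xi_r)\,y.$$
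Its partial derivatives at $v=0$ are the vectors $2\xi_jy$, which span the tangent space of the orbit. So Assumption 2.4 holds.

(b) A sphere contains no segment, which settles the ReLU case. Since $\tanh u=2\operatorname{sig}(2u)-1$, it remains to treat the sigmoid. We may assume that the sphere is the unit sphere. By Lemma A.3(b), $F=\Phi\circ\theta$ with
$$\Phi(t)=c_0+\sum_j\frac{c_j}{1+b_jt^{\alpha_j}},\qquad c_j\in\mathbb R^m,\quad b_j>0,\quad\alpha_j\in\mathbb Z^\ell.$$
Algebraic independence gives $\sum_i\Phi_i^2=1$ identically.

Fix all variables but one at positive values. We obtain
$$\varphi(\zeta)=c_0'+\sum_j\frac{c_j}{1+b_j'\zeta^{k_j}},\qquad k_j\ne0.$$
This map is finite at $0$ and $\infty$, and its complex poles are simple. At a point $\zeta_0\ne0$ its residue is $\zeta_0\rho$, where $\rho=-\sum c_j/k_j$ and the sum runs over the terms singular at $\zeta_0$. The vector $\rho$ is real.

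The coefficient of $(\zeta-\zeta_0)^{-2}$ in $\sum_i\varphi_i^2=1$ is $\zeta_0^2\|\rho\|^2$, so $\rho=0$. Thus $\varphi$ has no poles and is constant. So $\Phi$ is constant in each variable, and $F$ is constant. ∎

### B.2 Proof of Corollary 2.7

(a) By (F6), the hypersurface is rationally connected if $D\le m$, and is not covered by rational curves if $D>m$. Apply Theorem 2.2.

(b) By Lemma A.5, some feasible $F$ with $\nu$ normalizations is max-free and of rank $d$ on a ball. Its image there is Zariski dense in $V$, so its coordinates generate a copy of the function field of $V$.

Apply Lemma A.3(a) and adjoin $\sqrt{-1}$. We obtain a complex variety $W$ with dominant rational maps to $V$ and to $\mathbb P^\ell$, the second of degree at most $2^\nu$.

At a general point $w\in W$, the first map is a submersion and the second is a local isomorphism. A general line through the image of $w$ in $\mathbb P^\ell$ thus lifts to a curve through $w$ that is not contracted in $V$. This curve has gonality at most $2^\nu$, and so does its image. These images pass through a general point of $V$. By (F6), $2^\nu\ge D-m+1$.

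(c) The set $K_p$ satisfies the hypotheses with $D=p$. Part (b) gives $2^\nu\ge p-m+1>p/2$, so $\nu\ge\log_2p$.

Conversely, let $f:[0,1]^n\to K_p$ be continuous. Approximate it by a ReLU network $G$ whose first layer clips the input to the cube. If the error is small, $G$ vanishes nowhere on $\mathbb R^n$. Then $G/(\sum_iG_i^p)^{1/p}$ is feasible, is close to $f$, and uses $\log_2p$ square roots. ∎

### B.3 Proof of Corollary 2.8

(a) Uniform density implies unirationality by Theorem 2.3, and unirationality implies rational connectedness.

Suppose that $K$ is rationally connected. Every component of $X(\mathbb R)$ is Zariski dense, so it meets the smooth locus of $V$. Since $K=V(\mathbb R)$, it follows that $X(\mathbb R)=K$. For $d=2$, (F4) shows that $V$ is rational. For $d=1$, the curve $X$ has genus zero and a real point, so it is rational too.

Rationality implies uniform density by (F5) and Theorem 2.5. This closes the cycle of implications.

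(b) Suppose that density holds on a real-analytic surface $K$. By Appendix A.4, $K$ lies in an irreducible algebraic surface $V$ dominated by an affine space. We pass to a smooth model as in Artin and Mazur (1965).

At $p\in K$, the complexification of the germ of $K$ is a smooth, conjugation-invariant analytic branch of $V$. This branch determines a smooth real point $\tilde p$ of the normalization of $V$, and the normalization map is an isomorphism from a neighbourhood of $\tilde p$ onto the branch. Thus $p\mapsto\tilde p$ embeds $K$ as a compact open subset of the smooth real locus of the normalization.

Complete the normalization and resolve its singularities. Then $K$ is a component of the real locus of a smooth projective surface that is unirational, hence rationally connected. By (F4), $K$ is a sphere, a torus, or non-orientable.

Conversely, each of these surfaces is the real locus of a smooth projective rational surface: the quadric sphere, $\mathbb P^1\times\mathbb P^1$, or $\mathbb P^2$ blown up at finitely many real points. Real projective space is biregular to a real algebraic subset of a Euclidean space (Bochnak et al., 1998, §3.4). So each such locus embeds as a compact nonsingular rational real algebraic set. Now (F5) and Theorem 2.5 give density. ∎
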